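# Optimal Summaries for Estimating Wasserstein and TV Distances: Phase Transitions at p = 2, 4 and 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming estimators of the distance between two distributions on the line usually learn both distributions, and so spend about $1/\varepsilon$ space for additive error $\varepsilon$. In this paper, we determine, up to logarithmic factors, how many bits the distance alone requires. For the $p$-Wasserstein distance between distributions with bi-Lipschitz CDFs, the answer is $\varepsilon^{-\theta}$, where $\theta=\max\{\frac23,\frac p{p+1}\}$ for mergeable summaries, $\theta=\max\{\frac23,\frac p{p+2}\}$ when each distribution has its own source, and $\theta=\max\{\frac23,\frac{p-2}{p+1}\}$ with interaction. The three exponents leave $2/3$ at $p=2$, $4$ and $8$. For arbitrary bounded data, the mergeable exponent is unchanged, while the interactive one becomes $\max\{\frac23,\frac{p-1}p\}$. For the Total Variation (TV) distance between Lipschitz densities, the exponent is $2/3$ in all three models. Our algorithms improve polynomially on those of Basu and Chanda (2025), and our lower bounds rule out any further polynomial improvement in these models.

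## 1 Introduction

Comparing two data streams often requires only one number, the distance between their distributions. We study how much cheaper this number is than a description of the distributions.

**Wasserstein Distance.** Basu and Chanda (2025) estimate the Wasserstein distance on the line within $\varepsilon$ from mergeable summaries of size $\widetilde O(1/\varepsilon)$. At the accuracy that $n$ samples allow, this is $\widetilde O(\sqrt n)$ space. The quantile sketches of Nguyen (2026) and the quantisers of Akbari et al. (2026) also have error inversely proportional to their size. The latter work gives a better rate for $W_2^2$ under regularity, but the gain does not pass to $W_2$ near zero. Generic norm sketches applied to the discretised distributions (Indyk, 2006; Woodruff and Zhou, 2021) cost more than $1/\varepsilon$. Basu and Chanda support the tightness of their summaries with a lower bound for frequency estimation. That bound concerns learning a distribution, which leaves the question:

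> *How small can a summary be if it only has to yield the Wasserstein distance?*

**Total Variation (TV) Distance.** For Lipschitz densities, Basu and Chanda use $\widetilde O(\varepsilon^{-3})$ samples and $\widetilde O(1/\varepsilon)$ space. Two earlier results suggest that less is possible. Randomised quadrature integrates a Lipschitz function from $\varepsilon^{-2/3}$ values (Bakhvalov, 1959; see Heinrich, 2018, for norms). Gopalan et al. (2025) find the same exponent for two-party estimation of bilinear quantities such as $\Pr[X\ge Y]$. We therefore ask:

> *Is $2/3$ the right exponent for distances between distributions?*

**The Price of Mergeability.** A source that holds a whole distribution can sketch its quantile function. A source that holds only part of the data cannot, because quantile functions do not add. For frequency moments, a second pass is known to save a polynomial factor in the accuracy (Woodruff and Zhou, 2021). This raises a third question:

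> *Does the cost depend on how the data are split, and on whether the sources may interact?*

**Our contributions** answer these questions.

1. *An optimal mergeable summary.* For every fixed $p\ge1$, we estimate $W_p$ in one pass with $\widetilde O(\varepsilon^{-\max\{2/3,\,p/(p+1)\}})$ bits and no density assumption (Section 4.2). For $p\le2$, this lowers the space of Basu and Chanda from $\widetilde O(n^{1/2})$ to $\widetilde O(n^{1/3})$.

2. *Optimal one-round and interactive protocols.* Mergeability has a polynomial price exactly when $p>2$, and the three models have three different exponents when $p>4$ (Sections 4.3 and 4.4).

3. *An optimal TV estimator.* We lower the space from $\widetilde O(n^{1/3})$ to $\widetilde O(n^{2/9})$ (Section 4.5).

4. *Matching lower bounds.* Each of these exponents is best possible (Section 4.6).

For TV and $W_1$, the upper bounds are short applications of classical control variates. The main work concerns $p>1$.

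## 2 Preliminaries

**Notations.** $F,G$ denote the CDFs of two measures, and $f(u)=\min\{x:F(x)\ge u\}$ and $g(u)$ their quantile functions. We write $d=g-f$ and $D=F-G$. Empirical measures are $\mu_n,\nu_n$, and $|E|$ is the Lebesgue measure of a set $E$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and the parameters of our assumptions. The notation $\widetilde O$ also hides powers of $\log(n/\varepsilon)$.

### 2.1 Distances between Probability Distributions

On the line, $W_p(\mu,\nu)=\|d\|_{L^p[0,1]}$. For densities $q_\mu,q_\nu$ and $\gamma\ge1$, the hockey-stick divergence is $H_\gamma=\int(q_\mu-\gamma q_\nu)_+$. The TV distance is $H_1$.

### 2.2 Sketches and Communication Problems

We use the following published results.

**Fact 1 (Sketches).**

(a) For $n$ points in an ordered universe of size $N$, the q-digest is a deterministic mergeable summary with $O(k\log N)$ counters that gives every rank within $n/(2k)$ (Shrivastava et al., 2004; Agarwal et al., 2013).

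(b) For $v\in\mathbb R^m$, CountSketch uses $O(k\log(m/\delta))$ random signed sums of coordinates. With probability $1-\delta$, it recovers every coordinate within $\|v\|_2/\sqrt k$ (Charikar et al., 2002).

(c) For an integer vector with polynomially bounded dimension and entries, a linear sketch of $\widetilde O(\beta^{-2}\log(1/\delta))$ bits gives its $\ell_1$ norm within a factor $1\pm\beta$, with probability $1-\delta$ (Indyk, 2006).

**Fact 2 (Communication).** Let Alice and Bob share random coins and succeed with probability $2/3$.

(a) *Index.* If Alice has $x\in\{0,1\}^k$ and Bob has $j$, a single message that lets Bob find $x_j$ needs $\Omega(k)$ bits (Kremer et al., 1999).

(b) *Disjointness.* Deciding whether two subsets of $[k]$ meet needs $\Omega(k)$ bits (Kalyanasundaram and Schnitger, 1992).

(c) *Gap-Hamming.* Distinguishing Hamming distance at most $k/2-\sqrt k$ from at least $k/2+\sqrt k$ on $\{0,1\}^k$ needs $\Omega(k)$ bits (Chakrabarti and Regev, 2012).

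(d) *Gap-$\ell_\infty$.* Distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty\ge m$ on $\{0,\dots,m\}^k$, for $m\ge2$, needs $\Omega(k/m^2)$ bits (Bar-Yossef et al., 2004).

Parts (b)–(d) allow any number of rounds.

## 3 Problem: Estimating Distances from Distributed Sample Streams

The input consists of $n$ i.i.d. samples from each of $\mu$ and $\nu$, labelled by their distribution. An *arrangement* orders the samples and splits them among sources. It may be random and may depend on $\mu,\nu$ and the samples, but not on the algorithm's coins. Basu and Chanda also allow an arbitrary order. All parties share random coins.

An *$\varepsilon$-estimator* returns the distance within $\varepsilon$ with probability at least $2/3$. The median of $O(\log(1/\delta))$ runs reduces failure due to the coins to $\delta$. We measure cost in three models.

- **Mergeable.** The arrangement is arbitrary. Sources read their data once, and summaries may be merged in any order. The cost is the number of bits in a summary.
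- **Separate.** One source holds all samples of $\mu$, and another holds all samples of $\nu$. Each sends one message to a server. The cost is the message length, and local computation is free.
- **Interactive.** The arrangement is arbitrary, and the server may question the sources repeatedly. The cost is the largest number of bits exchanged with one source.

An estimator in the first model gives one in each of the other two.

**Structural Assumptions.** We use the regularity conditions of Basu and Chanda, with a fixed $\ell\ge2$.

**Assumption 3 (Bi-Lipschitz CDFs).** Both distributions are supported on $[0,1]$, with densities between $1/\ell$ and $\ell$.

**Assumption 4 (Lipschitz PDFs).** Both densities are $\ell$-Lipschitz on $\mathbb R$ and have sub-Weibull tails, $\Pr[|X|\ge t]\le c\exp(-t^{1/\alpha})$.

We also consider *arbitrary data*. Here the input is any two lists of $n$ points in $[0,1]$, and the target is $W_p(\mu_n,\nu_n)$.

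## 4 Optimal Estimators of Wasserstein and TV Distances

Theorems 6, 8, 9 and 11 below combine to give our main result.

**Theorem 5 (Optimal Cost of Estimating $W_p$).** *Fix $1\le p<\infty$. The optimal cost of an $\varepsilon$-estimator of $W_p$ is $\widetilde O(\varepsilon^{-\theta})$ and $\Omega(\varepsilon^{-\theta})$, with $\theta$ as follows.*

| Model | Inputs | $\theta$ | Leaves $2/3$ at |
|---|---|---|---|
| Mergeable | Assumption 3 | $\max\{\frac23,\frac p{p+1}\}$ | $p=2$ |
| Separate | Assumption 3 | $\max\{\frac23,\frac p{p+2}\}$ | $p=4$ |
| Interactive | Assumption 3 | $\max\{\frac23,\frac{p-2}{p+1}\}$ | $p=8$ |
| Mergeable | arbitrary data | $\max\{\frac23,\frac p{p+1}\}$ | $p=2$ |
| Interactive | arbitrary data | $\max\{\frac23,\frac{p-1}p\}$ | $p=3$ |

*Under Assumption 3, the upper bounds hold for all $n\ge C\varepsilon^{-2}$ and the lower bounds for every $n$. For arbitrary data, the upper bounds hold for every $n$ and the lower bounds for some $n=\mathrm{poly}(1/\varepsilon)$.*

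### 4.1 From Learning Summaries to Correcting Them

Throughout, $k$ is the budget and $h=1/k$. For Wasserstein distances, we fix a power of two $b\in(\varepsilon/2,\varepsilon]$ as the finest grid width.

A summary of size $k$ describes each distribution within $h$. We use it to predict $W^p$, where $W$ is the distance, and estimate the prediction error from random measurements. To obtain error $O(\eta)$ after taking the $p$-th root, it suffices that

$$\mathbb E(\widehat V-W^p)^2\lesssim\eta^2(W+\eta)^{2p-2}\tag{1}$$

(Lemma 14). Thus the variance has to shrink with the unknown distance, even when that distance is far below the resolution $h$.

### 4.2 Estimating Wasserstein Distance with Mergeable Summaries

One counter gives the exact CDF at a threshold chosen in advance. We therefore use a classical expression of $W_p$ through CDFs (see Bobkov and Ledoux, 2019). Let $\Phi(x,y)=(F(x)-G(y))_+$ and

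$$\Lambda[\Psi]=p(p-1)\int_0^1\!\!\int_0^\infty t^{p-2}\,\Psi(x,x+t)\,dt\,dx,$$

with $\Lambda[\Psi]=\int_0^1\Psi(x,x)\,dx$ when $p=1$. Then $\Lambda[\Phi]=\int d_+^p$. Exchanging the two measures gives the rest of $W_p^p$.

**Algorithm 1: Corrected Wasserstein Summary (CWS)**

1. **Initialize.** For $i\in[k]$, draw independent shared variables $X_i,Y_i$ uniform on $[0,1]$, and $T_i$ with density $(p-1)t^{p-2}/h^{p-1}$ on $[0,h]$. Set $T_i=0$ if $p=1$.
2. **Update.** Round each sample up to a multiple of $b$. For each list, maintain a q-digest and the exact ranks of $0,h,\dots,1$ and of all $X_i$, $Y_i$ and $X_i+T_i$.
3. **Merge.** Merge the digests and add the counters.
4. **Estimate.** Let $F,G$ be the CDFs of the rounded lists, and $\widetilde F,\widetilde G$ their digest estimates, taken to be $1$ on $[1,\infty)$. Put
$$F^-(x)=\max\{\widetilde F(x)-\tfrac h2,\ F(h\lfloor x/h\rfloor)\},\qquad G^+(y)=\min\{\widetilde G(y)+\tfrac h2,\ G(h\lceil y/h\rceil)\}.$$
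Define $\Phi^-(x,y)=(F^-(x)-G^+(y))_+$, the residual $R=\Phi-\Phi^-$, and
$$K(x,y)=p(p-1)(y-x)^{p-2}R(x,y)\,\mathbf 1\{y-x>h\}.$$
Compute
$$\widehat A=\Lambda[\Phi^-]+\frac{p\,h^{p-1}}k\sum_iR(X_i,X_i+T_i)+\frac1{k^2}\sum_{i,j}K(X_i,Y_j).\tag{2}$$
Compute $\widehat A'$ with the lists exchanged, and return $(\widehat A+\widehat A')^{1/p}$.

The prediction $\Phi^-$ is deliberately too small, so the residual vanishes wherever $\Phi$ does. The double sum obtains $k^2$ values of the residual from $2k$ counters.

**Theorem 6 (Guarantee of CWS).** *On arbitrary data, CWS uses $O(k\log(1/\varepsilon))$ counters. With probability $0.9$, its error is $O(\varepsilon+k^{-1-1/\max\{p,2\}})$. Under Assumption 3 with $n\ge C\varepsilon^{-2}$, the same bound holds for $W_p(\mu,\nu)$ with probability $0.89$.*

**Corollary 7 (Unbounded Support).** *For sub-Weibull distributions, $\widetilde O(\varepsilon^{-\max\{2/3,\,p/(p+1)\}})$ bits suffice to estimate $W_p(\mu_n,\nu_n)$ within $\varepsilon$. Moreover, $\widetilde O(n^{1/3})$ bits suffice to estimate $W_1(\mu,\nu)$ within $O(n^{-1/2})$.*

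The proofs are in Appendix B.

### 4.3 Estimating Wasserstein Distance from Separate Sources

In this model, the server can obtain linear measurements of $d$ itself. It first builds a pilot estimate of $d$ with CountSketch. It then expands $|d|^p$ around the pilot, and estimates the linear term and the remainder by different measurements.

**Theorem 8 (Separate Sources).** *Under Assumption 3 with $n\ge C\varepsilon^{-2}$, there is a separate $\varepsilon$-estimator of $W_p$ with cost $\widetilde O(\varepsilon^{-\max\{2/3,\,p/(p+2)\}})$.*

The proof is in Appendix C.

### 4.4 Estimating Wasserstein Distance with Interaction

An interactive server can locate the places where the CDFs differ and inspect them afterwards. We use subsampling and heavy hitters, as in Indyk and Woodruff (2005) and Woodruff and Zhou (2021). We apply them to intervals whose length is comparable to $|D|$, and use stratified sampling within each interval.

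**Theorem 9 (Interactive Protocols).** *There are interactive $\varepsilon$-estimators of $W_p$ with cost*

*(a) $\widetilde O(\varepsilon^{-\max\{2/3,\,(p-2)/(p+1)\}})$ under Assumption 3 with $n\ge C\varepsilon^{-2}$;*

*(b) $\widetilde O(\varepsilon^{-\max\{2/3,\,(p-1)/p\}})$ on arbitrary data.*

The proof is in Appendix D.

### 4.5 Estimating TV Distance

For TV, it suffices to keep a coarse histogram and the exact counts of a few random fine buckets.

**Theorem 10 (TV and Hockey-Stick Divergences).** *Under Assumption 4, there is a mergeable summary of $\widetilde O(\varepsilon^{-2/3})$ bits, built from $\widetilde O(\varepsilon^{-3})$ samples, with the following property. For each $\gamma\ge1$, it gives $H_\gamma$ within $\gamma\varepsilon$ with probability $0.9$.*

The proof is in Appendix E.

### 4.6 Tightness of Space and Communication Complexity

**Theorem 11 (Lower Bounds).** *Under Assumption 3, for every $n$, an $\varepsilon$-estimator of $W_p$ has cost*

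*(a) $\Omega(\varepsilon^{-2/3})$ in all three models;*

*(b) $\Omega(\varepsilon^{-(p-2)/(p+1)})$ in all three models, if $p>2$;*

*(c) $\Omega(\varepsilon^{-p/(p+2)})$ in the separate model, if $p\ge2$;*

*(d) $\Omega(\varepsilon^{-p/(p+1)})$ in the mergeable model, if $p>1$. This holds for every one-pass algorithm on arbitrarily ordered streams.*

*Furthermore:*

*(e) On arbitrary data, for $p>1$ and some $n=\mathrm{poly}(1/\varepsilon)$, the interactive cost is $\Omega(\varepsilon^{-(p-1)/p})$.*

*(f) Estimating TV between $2$-Lipschitz densities supported on $[-\frac12,\frac32]$ costs $\Omega(\varepsilon^{-2/3})$ in all three models.*

Part (d) explains the price of mergeability. Data common to both streams cancel in $F-G$, and so do not affect $W_1$. For $p>1$, they determine how far a later discrepancy must travel. A summary must therefore remember the common density wherever a discrepancy might appear.

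Parts (a) and (f) use Gap-Hamming, as Gopalan et al. (2025) do. Part (c) adapts the added spike of Li and Woodruff (2013) and Woodruff and Zhou (2021). The proof is in Appendix F.

**Remark 12 (Learning Is Harder).** Applied to an error-correcting code, the embedding (8) gives $2^{\Omega(1/\varepsilon)}$ bi-Lipschitz distributions at pairwise distance more than $2\varepsilon$. By Fano's inequality, learning a distribution within $\varepsilon$ needs $\Omega(1/\varepsilon)$ bits. The size of Basu and Chanda's summaries is thus essentially optimal for learning in $W_p$, but polynomially larger than the distance requires.

## 5 Applications: Auditing Fairness and Privacy

For scores in $[0,1]$, the demographic parity gap between two groups, averaged over all thresholds, equals $W_1$ (Jiang et al., 2020). By Theorem 5, auditing it within $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-2/3})$ bits per source, and interaction does not improve the exponent. CWS keeps one summary for each group, so $O(\log m)$ copies handle all pairs among $m$ groups.

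Privacy audits estimate hockey-stick divergences between outputs on neighbouring datasets (Koskela and Mohammadi, 2024). Theorem 10 gives one summary for this task, and the privacy level need not be fixed while the data are read. By Theorem 11(f), its exponent is already necessary at $\gamma=1$.

## 6 Discussions and Future Works

We determined the optimal exponent for $W_p$ in five settings and for TV in three. One setting remains open: for separate sources with arbitrary data and $p>2$, our results only place the exponent between the first two rows of Theorem 5. Our lower bounds use separate streams or an unfavourable arrangement, and do not cover one machine that reads two i.i.d. streams in alternation. We have not optimised logarithmic factors or the dependence on $p$ and $\ell$, and we have not tested the estimators empirically.

# Appendix

In the upper bounds, it suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$.

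## A Useful Technical Results

**Lemma 13 (Regularity of Empirical Measures).** *Under Assumption 3 with $n\ge C\varepsilon^{-2}$, the following hold for both distributions with probability $0.99$.*

*(a) The empirical quantile function $f_n$ satisfies $\|f_n-f\|_\infty\le b/4$.*

*(b) The linear interpolant of $f_n$ on the grid of width $b$, with value $0$ at $0$, is $2\ell$-Lipschitz and uniformly within $2\ell b$ of $f$.*

*(c) The linear interpolant of the empirical CDF $F_n$ on this grid is a $2\ell$-bi-Lipschitz CDF, whose inverse is uniformly within $2b$ of $f$.*

*Proof.* The DKW inequality states that $\Pr[\|F_n-F\|_\infty>s]\le2e^{-2ns^2}$ (Massart, 1990). Take $s=b/(4\ell)$. Since $F'\ge1/\ell$, (a) follows. By (a), the interpolated values increase by at most $\ell b+b/2$ over a grid step, which gives (b). The increment of $F_n$ over a step lies in $[b/(2\ell),2\ell b]$, and interpolation moves mass only within grid cells. This gives (c). ∎

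**Lemma 14 (Taking Roots).** *Let $W\in[0,1]$. Either condition below yields $W$ within $O(\eta)$ with probability $0.9$.*

*(a) We have an estimate $\widehat V$ satisfying (1).*

*(b) For each $w\in\{1,\frac12,\frac14,\dots\}$ with $w\ge\eta$, we have $O(\log(1/\eta))$ independent runs of a procedure that, whenever $W\le w$, returns $W^p$ within $O(\eta w^{p-1})$ with probability $2/3$.*

*Proof.* For $z\ge0$, both $W^{p-1}|z-W|$ and $|z-W|^p$ are at most $|z^p-W^p|$. For (a), apply Markov's inequality and take $z=\widehat V_+^{1/p}$. Use the first bound if $W\ge\eta$, and the second otherwise.

For (b), take medians. With probability $0.9$, we have $|\widehat V_w-W^p|\le C\eta w^{p-1}$ for all $w\ge W$, where $C\ge1$. Scan $w=1,\frac12,\dots$. If $w\le2\cdot4^pC\eta$, return $0$. Otherwise, return $\widehat V_w^{1/p}$ if $\widehat V_w\ge(w/4)^p$, and continue if not.

If $W\le w$, the tested estimate has error at most $\frac12(w/4)^p$. So continuing implies $W\le w/2$, and $W\le w$ holds throughout the scan. Returning $0$ therefore has error $O(\eta)$. Returning $\widehat V_w^{1/p}$ implies $W\ge w/8$, and the first bound gives error at most $8^{p-1}C\eta$. ∎

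## B Estimation Guarantee of CWS

Let $F,G,d$ refer to the rounded data, which changes the distance by at most $2b$. Put $W=\|d\|_p$, $A=\int d_+^p$ and $\eta=h^{1+1/\max\{p,2\}}$.

We have $\Phi(x,y)=|\{u:f(u)\le x,\ g(u)>y\}|$. Hence, for $t\ge0$,

$$S(t):=\int_{\mathbb R}\Phi(x,x+t)\,dx=\int_0^1(d(u)-t)_+\,du,\qquad \Phi(x,x+t)\le|\{d>t\}|.\tag{3}$$

The first identity gives $\Lambda[\Phi]=A$. Set $R=0$ for $x<0$, where $\Phi$ vanishes. Define

$$\omega(x,t)=\frac{R(x,x+t)}{2h},\qquad a(x)=p\int_0^\infty t^{p-1}\omega(x,t)\,dt.$$

**Lemma 15 (Size of the Residual).** *We have $0\le\omega\le1$, and:*

*(i) $\int a\le A$;*

*(ii) $a\le A/h$ and $t^p\omega\le A/h$;*

*(iii) $s\int_0^\infty t^{s-1}\omega(x,t)\,dt\le a(x)^{s/p}$ for $0<s\le p$.*

*The same statements hold with $\omega(x,t)$ replaced by $\omega(x-t,t)$.*

*Proof.* By construction,

$$\max\{F(x)-h,F(x-h)\}\le F^-(x)\le F(x),\qquad G(y)\le G^+(y)\le\min\{G(y)+h,G(y+h)\}.$$

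Therefore $0\le R(x,y)\le\min\{2h,\ \Phi(x,y)-\Phi(x-h,y+h)\}$. By (3),

$$\int\omega(x,t)\,dx\le\frac{S(t)-S(t+2h)}{2h}\le|\{d>t\}|,\qquad \omega(x,t)\le\frac{|\{d>t\}|}{2h}.$$

Both inequalities are unaffected by shifting $x$. They give (i) and (ii), since $p\int t^{p-1}|\{d>t\}|\,dt=A$ and $t^p|\{d>t\}|\le A$.

For (iii), we may assume $r=a(x)^{1/p}>0$. For every $t>0$,

$$(t^{s-p}-r^{s-p})\,t^{p-1}\,(\mathbf 1_{[0,r]}(t)-\omega(x,t))\ge0.$$

Integrate, and use $\int t^{p-1}(\mathbf 1_{[0,r]}-\omega)\,dt=0$. ∎

*Proof of Theorem 6.* The function $R$ does not depend on the coins. The two sums in (2) are unbiased for the parts of $\Lambda[R]$ with $t\le h$ and $t>h$. Thus $\mathbb E\widehat A=A$.

**Step 1: The single sum.** It averages $k$ independent variables in $[0,2ph^p]$, each of mean at most $A$. Its variance is $O(h^{p+1}\min\{A,h^p\})$. For $p\le2$, this is $O(h^3A^{2-2/p})$. For $p\ge2$, it is $O(\eta^pA)$. Since $A\le W^p$, both are $O(\eta^2(W+\eta)^{2p-2})$.

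**Step 2: The double sum.** It vanishes for $p=1$, so let $p>1$. Put $K_1(x)=\int_0^1K(x,y)\,dy$ and $K_2(y)=\int_0^1K(x,y)\,dx$. Terms sharing neither $X_i$ nor $Y_j$ are independent, so the variance is at most

$$h\int K_1^2+h\int K_2^2+h^2\iint K^2.\tag{4}$$

We first note that

$$h^3\int_0^1a^{2-2/p}\le\eta^2A^{2-2/p}.\tag{5}$$

For $p\le2$, this follows from Jensen's inequality and Lemma 15(i). For $p\ge2$, parts (i) and (ii) bound the left side by $h^3(A/h)^{1-2/p}A$, which equals the right side.

Part (iii) with $s=p-1$ gives $K_1\le2ph\,a^{1-1/p}$. So (5) bounds the first term of (4). The shifted form of the lemma bounds the second in the same way.

Since $K$ vanishes for $t\le h$, the third term is $O(h^3\iint t^{2p-3}\omega^2)$. For $p\le2$, use $\omega^2\le\omega$, part (iii) with $s=2p-2$, and (5). For $p\ge2$, use $t^{p-2}\omega\le(t^p\omega)^{1-2/p}\le(A/h)^{1-2/p}$ and part (i). In both cases, (4) is $O(\eta^2W^{2p-2})$.

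**Step 3: Conclusion.** The same bounds hold for $\widehat A'$, so $\widehat A+\widehat A'$ satisfies (1). Lemma 14(a) gives the first claim, and Lemma 13(a) gives the second. ∎

*Proof of Corollary 7.* With probability $0.99$, all samples have absolute value $O(\log^\alpha n)$. Rescale this interval to $[0,1]$ and apply Theorem 6. For the last claim, use $\mathbb EW_1(\mu_n,\mu)\le n^{-1/2}\int\sqrt{F(1-F)}=O(n^{-1/2})$, where $F$ is the CDF of $\mu$. ∎

## C Estimation Guarantee for Separate Sources

*Proof of Theorem 8.* Theorem 6 covers $p\le2$, so let $p>2$. Let $d$ be the difference of the interpolants in Lemma 13(b). It is $L$-Lipschitz with $L=4\ell$, vanishes at $0$, and lies in the finite-dimensional space $\mathcal V$ of continuous piecewise linear functions on the grid. It suffices to estimate $W=\|d\|_p$. Any linear functional of $d$ chosen by the shared coins costs one number from each source.

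Put $\eta=h^{1+2/\max\{p,4\}}$. We verify Lemma 14(b), with all values of $w$ run in parallel. Fix $w\ge\max\{W,\eta\}$ and set

$$M=w^{p/(p+1)},\qquad\sigma=\min\{h,(w^2h)^{1/3}\}.$$

Then $\sigma^2\le hw$. The Lipschitz property and $d(0)=0$ give $\|d\|_\infty^{p+1}\le L(p+1)W^p$, so $\|d\|_\infty\lesssim M$.

**Step 1: A pilot estimate.** Let $v$ list the averages of $d$ on $\lceil1/\sigma\rceil$ equal intervals. If $\sigma=h$, the server obtains $v$ directly. Otherwise $\|v\|_2^2\le2w^2/\sigma$, and CountSketch recovers every coordinate within $\sqrt{2w^2h/\sigma}=\sqrt2\,\sigma$ with probability $0.99$. The server thus has a step function $\widehat d$ with $\|\widehat d-d\|_\infty\le C\sigma$. It forms

$$d_0(u)=\inf_{u'}\{\widehat d(u')+L|u-u'|\},\qquad\widetilde d=\operatorname{sgn}(d_0)(|d_0|-C\sigma)_+.$$

The function $d_0$ is $L$-Lipschitz and within $C\sigma$ of $d$. Hence $\widetilde d$ is $L$-Lipschitz, lies pointwise between $0$ and $d$, and is within $2C\sigma$ of $d$. We condition on this pilot and use fresh coins below.

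**Step 2: The corrections.** Put $\psi=p|\widetilde d|^{p-2}\widetilde d$ and $r=|d|^p-|\widetilde d|^p-\psi\,(d-\widetilde d)$. Taylor's theorem gives $|r|\lesssim\sigma^2|d|^{p-2}$. Let $P$ average over $k$ equal intervals. Then

$$W^p=\int(|\widetilde d|^p-\psi\widetilde d)+\langle\psi,Pd\rangle+\langle\psi-P\psi,d\rangle+\int r.$$

The first term is known, and the second needs $k$ averages of $d$.

For the third, we use random signs as in Alon et al. (1999). Let $\xi$ be a randomly signed sum of an orthonormal basis of $\mathcal V$. For every $\varphi\in L^2$, the product $\langle\xi,\varphi\rangle\langle\xi,d\rangle$ has mean $\langle\varphi,d\rangle$ and variance at most $2\|\varphi\|_2^2\|d\|_2^2$. We average $k$ copies with $\varphi=\psi-P\psi$. The sources need not know $\varphi$.

For the fourth, we average $r$ at $k$ uniform points, which needs only the values of $d$ there.

We have $|\psi'|\lesssim|d|^{p-2}$ and $|\psi|\lesssim M|d|^{p-2}$. Moreover, $\|\psi-P\psi\|_2\le\min\{h\|\psi'\|_2,\|\psi\|_2\}$ by the Poincaré inequality and orthogonality. The estimate is therefore unbiased, with

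$$\operatorname{Var}\lesssim h\,\big(w^2\min\{h,M\}^2+\sigma^4\big)\int|d|^{2p-4}.\tag{6}$$

**Step 3: Bounding the variance.** If $p\le4$, then $\int|d|^{2p-4}\le w^{2p-4}$. Using $\sigma^2\le hw$, we get $\operatorname{Var}\lesssim h^3w^{2p-2}=\eta^2w^{2p-2}$.

If $p>4$, then $\int|d|^{2p-4}\lesssim M^{p-4}w^p=w^{2p-4}M^{4/p-1}$. So (6) is $O(\eta^2w^{2p-2})$, provided that both $\min\{h,M\}^2$ and $\sigma^4/w^2$ are at most

$$Q=h^{1+4/p}M^{1-4/p}.$$

This is immediate for the first quantity. For the second, if $M\ge h$, then $\sigma^4/w^2\le h^2\le Q$. If $M<h$, then $w\ge\eta$ gives $1<h/M\le h^{-1/(p+1)}$, and so

$$\frac{\sigma^4}{w^2Q}\le\frac{w^{2/3}h^{4/3}}Q=\big(h^2(h/M)^{p-14}\big)^{1/(3p)}\le1.$$

Chebyshev's inequality now verifies Lemma 14(b). Choose $k$ so that $\eta\asymp\varepsilon$.

Each source sends $\widetilde O(k)$ numbers of size $\mathrm{poly}(1/\varepsilon)$. Rounding them to $O(\log(1/\varepsilon))$ bits changes $\widehat d$ by at most $\sigma$, which the constant $C$ absorbs. Given the pilot, it changes the estimate by at most $\eta^p$. ∎

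## D Estimation Guarantees with Interaction

Theorem 6 again covers $p\le2$, so let $p>2$.

### D.1 Proof of Theorem 9(a)

Let $F,G$ be the interpolants in Lemma 13(c), with inverses $f,g$, and let $W=\|d\|_p$. Both CDFs are sums of the sources' contributions. With $\widetilde O(1)$ bits per source, the server can therefore obtain the exact average $D_I$ of $D$ over a dyadic interval $I$ with $|I|\ge b$, or a signed sum of such averages. At the same cost, it can find any value $d(u)$ by binary search on the grid.

Both $D$ and $d$ are $O(1)$-Lipschitz. Since $D(f(u))=G(g(u))-G(f(u))$, we have $|D(f(u))|\asymp|d(u)|$ and $\|D\|_p\asymp W$. We verify Lemma 14(b) with $\eta=\varepsilon$. Fix $w\ge\max\{W,\varepsilon\}$.

**Step 1: A Whitney-type decomposition.** Call a dyadic interval $I$ with $|I|\ge b$ *large* if $|D_I|\ge|I|$. The interval $[0,1]$ is not large. Let $\mathcal I_t$ consist of the maximal large intervals that have length $t$.

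On a dyadic interval $J$ that is not large, with $|J|\ge b$, we have $|D|\lesssim|J|$. Applying this to parents gives $|D|\lesssim t$ on every $I\in\mathcal I_t$. Outside all large intervals, $|D|\lesssim b$. Hence

$$W^p=\sum_t\sum_{I\in\mathcal I_t}c_I+O(b^p),\qquad c_I=\int_{F(I)}|d|^p\lesssim t^{p+1}.$$

By Jensen's inequality, each large interval of length $t$ contributes at least $t^{p+1}$ to $\|D\|_p^p$. Thus

$$\#\mathcal I_t\lesssim\min\{1/t,\ w^p/t^{p+1}\}.\tag{7}$$

**Step 2: The estimator.** At scale $t$, put

$$\rho=kt\max\{1,t/w\}^2,\qquad\pi=\min\{1,\rho\},\qquad s=\lceil\rho\rceil.$$

Note that $\pi s\le2\rho$. Keep each dyadic interval of length $t$ independently with probability $\pi$. For each kept $I\in\mathcal I_t$, split $F(I)$ into $s$ equal parts and evaluate $|d|^p$ at a uniform point of each. This gives an unbiased estimate $\widehat c_I$ of $c_I$. Since $|F(I)|\lesssim t$ and $|d|^p$ is $O(t^{p-1})$-Lipschitz there, its variance is $O(t^{2p+2}/s^3)$.

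Let $\widehat V$ be the sum of $\widehat c_I/\pi$ over these intervals, at all scales. Its bias is $O(b^p)=O(\varepsilon w^{p-1})$. Each $I\in\mathcal I_t$ contributes variance

$$(1/\pi-1)c_I^2+\operatorname{Var}(\widehat c_I)/\pi\lesssim t^{2p+2}\rho^{-3}.$$

By (7), a scale $t\le w$ contributes $O(k^{-3}w^{2p-2})$, and a scale $t>w$ contributes

$$O\big(k^{-3}w^{2p-2}(t/w)^{p-8}\big).$$

Also by (7), $\mathcal I_t$ is empty unless $t/w\lesssim w^{-1/(p+1)}\le\varepsilon^{-1/(p+1)}$. So $\operatorname{Var}\widehat V\lesssim\varepsilon^2w^{2p-2}$ once

$$k^3\ge\varepsilon^{-2-(p-8)_+/(p+1)}\log(1/\varepsilon).$$

This gives the claimed exponent.

**Step 3: Finding the intervals.** For $t\le w$, declare every kept interval a candidate. The expected number of candidates, multiplied by $s$, is $\pi s/t\le2k$.

For $t>w$, let $v$ list $D_I$ over the kept intervals. Then $\mathbb E\|v\|_2^2\le\pi\|D\|_2^2/t\lesssim\pi w^2/t\le kt^2$. By Markov's inequality, with probability $0.95$, all these quantities are within a logarithmic factor of their bounds at all scales.

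On this event, CountSketches of size $\widetilde O(k)$ recover every $v$ coordinatewise within $t/4$, with probability $0.99$. Declare an interval a candidate if its estimate has absolute value at least $3t/4$. Every kept large interval is then a candidate, and there are at most $4\|v\|_2^2/t^2$ candidates. Their number, multiplied by $s$, is $\widetilde O(\pi sw^2/t^3)=\widetilde O(k)$.

The server decides whether a candidate lies in $\mathcal I_t$ by querying it and its ancestors. It then computes $\widehat V$ exactly, at total cost $\widetilde O(k)$. Any run that exceeds this budget is stopped. Chebyshev's inequality and a union bound verify Lemma 14(b). ∎

### D.2 Proof of Theorem 9(b)

Round the data to the grid of width $b$, and let $F,G,d,W$ refer to the rounded data. Binary search again gives any value $d(u)$. Put $\eta=h^{3/2}$ for $p\le3$, and $\eta=h^{p/(p-1)}$ for $p\ge3$.

Histograms with $k$ buckets give a function $d_0$ with $\|d-d_0\|_\infty\le h$. Let $B=\{|d_0|\ge2h\}$.

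**Step 1: Large displacements.** On $B$, we have $|d|\asymp|d_0|$ and $\big||d|^p-|d_0|^p\big|\lesssim h|d_0|^{p-1}$. The integral $\int_B|d_0|^p$ is known. Estimate $\int_B(|d|^p-|d_0|^p)$ from $k$ points drawn with density proportional to $|d_0|^{p-1}\mathbf 1_B$. Each importance-weighted value is $O(h\int_B|d_0|^{p-1})=O(hW^{p-1})$. The variance is thus $O(h^3W^{2p-2})=O(\eta^2W^{2p-2})$.

**Step 2: Small displacements.** Let $\Gamma$ be the region between the graphs of $F$ and $G$. Its vertical sections have length $|D(x)|$, and its horizontal sections have length $|d(u)|$. So $|\Gamma|\le W$, and

$$\int_{B^c}|d|^p=\iint_\Gamma|d(u)|^{p-1}\mathbf 1_{B^c}(u)\,dx\,du.$$

The server samples from $\Gamma$ as follows. Let $J=\log_2(1/b)$. By Fact 1(c), the shared coins fix estimates of $\int_I|D|$ for all dyadic $I$ with $|I|\ge b$. With probability $0.99$, all are within a factor $1\pm1/(4J)$, and we condition on this event. Each estimate can be requested for $\widetilde O(1)$ bits per source.

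If the estimate for $[0,1]$ is zero, return $0$. Otherwise descend the dyadic tree, choosing children in proportion to their estimates, and pick a uniform point of $\Gamma$ above the final cell. The density of the chosen point is known to the server and is within a constant factor of $1/|\Gamma|$.

Since $|d|\le3h$ off $B$, the importance-weighted average over $k$ such points has variance

$$O\Big(hW\int_{B^c}|d|^{2p-1}\Big)=O\big(h^pW\min\{W,h\}^p\big).$$

For $p\le3$, the bound $\min\{W,h\}^p\le W^{2p-3}h^{3-p}$ makes this $O(h^3W^{2p-2})$. For $p\ge3$, it is $O(\eta^{p-1}W^{p+1})$. In both cases (1) holds. Take $\eta\asymp\varepsilon$ and apply Lemma 14(a). ∎

## E Estimation Guarantee for TV Distance

*Proof of Theorem 10.* Choose an integer $\lambda=O(\log^\alpha(1/\varepsilon))$ such that both measures put mass at most $\varepsilon$ outside $[-\lambda,\lambda]$. All integrals below are over this interval. Put $b=1/\lceil\lambda/\varepsilon\rceil$, $k=\lceil(\lambda/\varepsilon)^{2/3}\rceil$ and $n\ge b^{-3}$.

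Let $\varphi=q_\mu-\gamma q_\nu$, and let $\varphi_s$ be the same combination of empirical histogram densities with bucket width $s$. Draw $X_1,\dots,X_k$ uniformly from $[-\lambda,\lambda]$. For each list, store all buckets of width $h$ and those buckets of width $b$ that contain some $X_i$. This takes $O(\lambda k)$ counters. Return

$$\int(\varphi_h)_++\frac{2\lambda}k\sum_i\big(\varphi_b(X_i)_+-\varphi_h(X_i)_+\big).$$

For $s\in\{b,h\}$, the Lipschitz bias and the binomial variance give

$$\mathbb E\int(\varphi_s-\varphi)^2\lesssim\gamma^2\Big(\lambda s^2+\frac1{ns}\Big)\lesssim\gamma^2\lambda s^2.$$

Given the data, the output has mean $\int(\varphi_b)_+$. By Cauchy–Schwarz, the expected distance of this mean from $H_\gamma$ is $O(\gamma\lambda b+\varepsilon)=O(\gamma\varepsilon)$. The conditional variance is at most $(2\lambda/k)\int(\varphi_b-\varphi_h)^2$, whose expectation is $O(\gamma^2\lambda^2h^3)=O(\gamma^2\varepsilon^2)$. Markov's inequality completes the proof. ∎

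## F Proofs of the Lower Bounds

*Proof of Theorem 11.* In each reduction, Alice and Bob generate the samples themselves, and Bob also plays the server. We choose $k$ as large as possible while the distances in the two cases differ by more than $2\varepsilon$.

Let $I_i=[(i-1)h,ih]$, and let $\tau_i(u)=\frac12\operatorname{dist}(u,\mathbb R\setminus I_i)$ be the tent on $I_i$. Then $\|\tau_i\|_p=c_ph^{1+1/p}$ for a constant $c_p>0$. For $x\in[-1,1]^k$, let $\mu_x$ have quantile function $u+\sum_ix_i\tau_i(u)$. Its density lies in $[\frac23,2]$, and

$$W_p(\mu_x,\mu_y)=c_p\,h^{1+1/p}\,\|x-y\|_p.\tag{8}$$

**Proof of (a).** For Gap-Hamming inputs, the values of $\|x-y\|_p$ in the two cases differ by $\Omega(k^{1/p-1/2})$. By (8), the distances differ by $\Omega(k^{-3/2})$. Take $k\asymp\varepsilon^{-2/3}$.

**Proof of (b).** Take Gap-$\ell_\infty$ inputs with $m=\lceil2k^{1/p}\rceil$, and use $\mu_{x/m}$ and $\mu_{y/m}$. The norm $\|x-y\|_p/m$ is at most $1/2$ in one case and at least $1$ in the other. So we may take $k\asymp\varepsilon^{-p/(p+1)}$, and the cost is $\Omega(k^{1-2/p})=\Omega(\varepsilon^{-(p-2)/(p+1)})$.

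**Proof of (c).** Take Index inputs $x,j$, and put $z=k^{-1/p}$. Alice uses $\mu_{zx}$ and also sends $\|x\|_1$, which takes $O(\log k)$ bits. Bob uses $\mu_{-e_j}$, where $e_j$ is the $j$-th unit vector. We have

$$\|zx+e_j\|_p^p=1+z^p\|x\|_1+x_j\big((1+z)^p-1-z^p\big).$$

Bob knows both possible values. They lie between $1$ and $1+2^p$, and they differ by at least $z$ because $p\ge2$. By (8), the distances differ by $\Omega(k^{-1-2/p})$. Take $k\asymp\varepsilon^{-p/(p+2)}$.

**Proof of (d).** Let $k$ be even, and take Index inputs $x\in\{\pm1\}^{k/2}$ and $j$. Let $\kappa_x$ have density $1+x_i/2$ on $I_{2i-1}$ and $1-x_i/2$ on $I_{2i}$. Let $U$ be uniform on $[0,1]$, and let $U_j$ have density $1+\tau_{2j-1}'$. Put

$$\mu=\tfrac12(\kappa_x+U),\qquad\nu=\tfrac12(\kappa_x+U_j).$$

Both densities lie in $[\frac12,\frac32]$.

Shared fair coins, independent of the algorithm's, assign each sample to Alice or Bob. Alice draws hers from $\kappa_x$. Bob draws his from $U$ for the first list and from $U_j$ for the second. The lists are then i.i.d. from $\mu$ and $\nu$, and placing Alice's samples first is a valid arrangement. Alice runs the algorithm on her samples and sends its state to Bob.

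We have $G=F+E$ with $E=\tau_{2j-1}/2$. On $I=I_{2j-1}$, the function $F$ has constant slope $r=1+x_j/4$, and $G(I)=F(I)$. Thus $f(G(y))-y=E(y)/r$ on $I$, and it is zero elsewhere. Since $\int_IE^pE'=0$,

$$W_p^p(\mu,\nu)=\int_I(E/r)^p(r+E')\,dy=r^{1-p}\|E\|_p^p.$$

For $p>1$, the two values of $x_j$ give distances that differ by $\Omega(k^{-1-1/p})$. Take $k\asymp\varepsilon^{-p/(p+1)}$.

Parts (a) and (d) transfer to arbitrary data with $n\asymp\varepsilon^{-2}$. Indeed, after a constant number of repetitions, an $\varepsilon$-estimator for arbitrary data is a $2\varepsilon$-estimator under Assumption 3, by Lemma 13(a).

**Proof of (e).** Take Disjointness inputs. Let $N$ be the least multiple of $k$ with $N^{p-1}\ge(2k)^p$. Split $\{1/N,2/N,\dots,1\}$ into $k$ consecutive blocks of equal size. Each player takes the blocks whose indices lie outside their set, pads with copies of $0$ to reach $N$ points, and inserts these points into both lists. Bob also inserts $0$ into the first list and $1$ into the second. So $n=2N+1$.

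Let $z_1\le\dots\le z_{2N}$ be the common points, with $z_0=0$ and $z_{2N+1}=1$. The sorted matching gives

$$W_p^p(\mu_n,\nu_n)=\frac1n\sum_{i=0}^{2N}(z_{i+1}-z_i)^p.$$

If the sets are disjoint, every grid point occurs, and the sum is $N^{1-p}\le(2k)^{-p}$. Otherwise a whole block is missing, and the sum is at least $k^{-p}$. The distances differ by at least $n^{-1/p}/(2k)\asymp k^{-p/(p-1)}$. Take $k\asymp\varepsilon^{-(p-1)/p}$.

**Proof of (f).** For even $k$ and $x\in\{0,1\}^{k/2}$, use the $\frac32$-Lipschitz density

$$q_x(u)=\big(1-|u-\tfrac12|\big)_++\sum_ix_i\big(\tau_{2i-1}(u)-\tau_{2i}(u)\big).$$

Then $\mathrm{TV}(q_x,q_y)=h^2\|x-y\|_1/8$. Gap-Hamming inputs give a gap of $\Omega(k^{-3/2})$, so we may take $k\asymp\varepsilon^{-2/3}$. ∎
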